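# The Optimal Power Flow Operator: A Short Proof of Generic Nondegeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DC optimal power flow problem defines an operator from loads to optimal generations. Zhou, Anderson and Low proved that, for a dense set of capacity limits, the interior of the feasible load set is dense in that set, and so are the loads at which exactly $N_G-1$ inequalities bind. Here $N_G$ is the number of generators. We give a short, elementary proof of this theorem. We treat limits and loads as one parameter, and accept a vector of limits as soon as it admits a single regular load. All three density statements then follow from one observation about line segments. The resulting set of limits is relatively open, does not depend on the cost, and contains the set constructed originally. We also recover the accompanying theorems on the derivative of the operator.

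## I. Introduction

In the direct current (DC) model, an optimal power flow (OPF) problem is a linear program that meets a given load at least cost, within limits on generations and branch flows. Zhou, Anderson and Low [1] study the map $\mathcal{OPF}$ from load to optimal generation. They show that, after an arbitrarily small change of the cost and the limits:

1. $\mathcal{OPF}$ is single-valued.
2. Every feasible load is a limit of interior feasible loads.
3. For a dense set of feasible loads, exactly $N_G-1$ inequalities bind at the optimum.

Properties 2 and 3 form their main theorem [1, Theorem 1], on which their analysis of the Jacobian rests. Its proof [1, Appendices B and C] has four stages. Explicit neighborhoods show that the set of feasible limits has dense interior. Rank tests then remove degenerate limits. Property 2 is obtained from a case analysis with two basis extensions and norm estimates for pseudoinverses. A further dimension count gives Property 3.

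We replace these stages by one argument. Call a pair of limits and loads *regular* if the program is strictly feasible and no $N_G$ of its inequalities can be made tight together. On the segment from any feasible pair to a regular pair, all but finitely many points are regular. Segments ending at one fixed regular pair show that the limits admitting a regular load are dense. Segments along which the limits stay constant give Properties 2 and 3 at once.

### A. Related Work

The closest work is [1] itself. The theorem is restated in [2], which refers to [1] for the proof.

Removing degeneracy by perturbing a right-hand side goes back to Charnes [3]. The underlying fact, that degenerate right-hand sides lie in finitely many proper subspaces, is classical and is also used in [1]. Columbano, Fukuda and Jones [4] use lexicographic perturbation to put an affine family of complementarity problems in general position.

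Genericity results for nonlinear and conic programs are due to Spingarn and Rockafellar [5] and to Pataki and Tunçel [6]. Hauswirth, Bolognani, Hug and Dörfler [7] deduce generic independence of the binding constraints in AC power flow from Thom's transversality theorem. To reach the present theorem from an almost-everywhere result of that kind, one must still pass to slices with fixed limits and treat the boundaries of the feasible sets. The segment argument does both, and needs neither transversality nor Fubini's theorem.

Our other ingredient is the idea behind the line segment principle of convex analysis [8, Theorem 6.1]. Neither ingredient is new, and we prove what we need of each. The contribution is the choice of the set of limits in Definition 2, which lets one segment argument prove the whole theorem. No result of [1] is used.

### B. Article Outline

Section II sets up the problem and eliminates its equality constraints. Section III states the main theorem, Theorem 1. Its complete proof consists of the reduction (2), Lemma 1 and Appendix B. Section IV treats the derivative, and Section V gives an example. The other appendices concern companion results and are not needed for Theorem 1.

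## II. Background

### Notation

Inequalities between vectors, strict or not, hold entry by entry. For an index set $I$, we write $A_I$ for the corresponding rows of a matrix or vector $A$. The all-ones vector is $\mathbf 1$, the first coordinate vector is $e_1$, and the identity matrix is $\mathrm{Id}$.

### A. System Model

The network is a connected graph with $E$ branches and $N=N_G+N_L$ buses. The first $N_G\ge1$ buses are generators and the other $N_L\ge1$ are loads. Its incidence matrix $C\in\mathbb R^{N\times E}$ and its diagonal matrix $B$ of positive susceptances are fixed. By connectivity, the Laplacian $CBC^{\mathsf T}$ has kernel $\mathbb R\mathbf 1$ and range $\mathbf 1^\perp$.

### B. DC Optimal Power Flow

The data are a cost $f\in\mathbb R_+^{N_G}$, a load $s^l\in\mathbb R^{N_L}$, and limits $\xi=(\overline s^g,\underline s^g,\overline p,\underline p)\in\mathbb R^m$, where $m=2N_G+2E$. The generations $s^g$ and angles $\theta$ solve

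$$
\begin{aligned}
\text{minimize}\quad & f^{\mathsf T}s^g\\
\text{subject to}\quad & \theta_1=0,\qquad CBC^{\mathsf T}\theta=\begin{bmatrix}s^g\\-s^l\end{bmatrix},\\
& \underline s^g\le s^g\le\overline s^g,\qquad \underline p\le BC^{\mathsf T}\theta\le\overline p .
\end{aligned}\tag{1}
$$

Put $n=N_G-1$, $x=(s^g_2,\dots,s^g_{N_G})$ and $z=(\xi,s^l)$. For each $(x,s^l)$, the equalities in (1) have exactly one solution: they force $s^g_1=\mathbf 1^{\mathsf T}s^l-\mathbf 1^{\mathsf T}x$ and then determine $\theta$. This solution is linear in $(x,s^l)$. Substituting it and dropping the constant $f_1\mathbf 1^{\mathsf T}s^l$ from the cost turns (1) into

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ c^{\mathsf T}x\qquad\text{subject to}\quad Ax\le r(z):=\Sigma\xi+Fs^l. \tag{2}
$$

Here $c_i=f_{i+1}-f_1$, and $A$ and $F$ depend only on the network. The matrix $\Sigma$ is diagonal, with entry $+1$ for an upper limit and $-1$ for a lower limit. In particular, **$r$ is linear and onto $\mathbb R^m$.** The $m$ inequalities of (2) are exactly those of (1). The case $n=0$ is allowed, with $\mathbb R^0=\{0\}$.

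For a fixed load, the $N+1$ equalities in $N+N_G$ variables have an $n$-dimensional solution set, so they are independent. The inequalities indexed by $I$, together with the equalities, are therefore independent precisely when the rows of $A_I$ are.

### C. OPF as an Operator

Call $z=(\xi,s^l)$ *admissible* if $\underline s^g\ge0$, $s^l>0$, and (2) is feasible. The parameter sets of [1] are

$$
\Omega_{s^l}(\xi)=\{s^l : (\xi,s^l)\text{ is admissible}\},\qquad
\Omega_\xi=\{\xi:\Omega_{s^l}(\xi)\neq\emptyset\}.
$$

For admissible $z$ the feasible set of (2) is nonempty and compact, so an optimum exists. Given $f$ and $\xi$, the operator $\mathcal{OPF}$ assigns to each $s^l\in\Omega_{s^l}(\xi)$ the optimal generations.

## III. Operator Properties

### A. Uniqueness

Following [1], let $\Omega_f$ consist of the costs $f\ge0$ such that, for every admissible pair, (1) has a unique solution and every solution of its KKT system has at least $N_G-1$ nonzero inequality multipliers.

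**Proposition 1** ([1, Proposition 1]). *The closure of $\Omega_f$ is $\mathbb R_+^{N_G}$.*

*Proof:* The proof is in Appendix A.

Theorem 1 uses only the uniqueness requirement in the definition of $\Omega_f$, through the following standard fact.

**Lemma 1.** *Let $x$ be feasible for (2), and let $I$ index the inequalities binding at $x$. Then $x$ is the unique optimum if and only if*

$$
c^{\mathsf T}v>0\quad\text{for every }v\ne0\text{ with }A_Iv\le0. \tag{3}
$$

*In that case $A_I$ has rank $n$, so $|I|\ge n$.*

*Proof:* If $A_Iv\le0$, then $x+tv$ is feasible for small $t>0$, so (3) is necessary. Every feasible $x'$ satisfies $A_I(x'-x)\le0$, so (3) is sufficient. If $A_Iv=0$ with $v\neq0$, then (3) fails for $v$ or for $-v$. ∎

### B. Independent Binding Constraints

For $f\in\Omega_f$, set

$$
\widetilde\Omega_{s^l}(\xi,f)=\{s^l\in\Omega_{s^l}(\xi):\text{exactly }N_G-1\text{ inequalities bind at the optimum}\}.
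$$

**Definition 1.** An admissible pair $z$ is *regular* if:

- **(R1)** the system $Ax<r(z)$ has a solution;
- **(R2)** for every index set $I$ of size $n+1$, the system $A_Ix=r(z)_I$ has no solution.

**Definition 2.** $\widetilde\Omega_\xi=\{\xi:(\xi,s^l)\text{ is regular for at least one }s^l\}$.

**Theorem 1** ([1, Theorem 1]). *The set $\widetilde\Omega_\xi$ is a dense, relatively open subset of $\Omega_\xi$. For every $\xi\in\widetilde\Omega_\xi$ and every $f\in\Omega_f$:*

*(a) $\operatorname{clos}(\operatorname{int}\Omega_{s^l}(\xi))=\operatorname{clos}\Omega_{s^l}(\xi)$;*

*(b) $\widetilde\Omega_{s^l}(\xi,f)$ is dense in $\Omega_{s^l}(\xi)$.*

*Proof:* The proof is in Appendix B.

The statement in [1] asks only for a dense set, which may depend on $f$. By (R1), every $\xi\in\widetilde\Omega_\xi$ has its upper limits strictly above its lower limits. The theorem therefore also holds if that requirement is added to the definition of $\Omega_\xi$.

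Both corollaries of the original theorem follow. In them, $\xi\in\widetilde\Omega_\xi$ and $f\in\Omega_f$.

**Corollary 1.** *Finitely many affine hyperplanes cover $\Omega_{s^l}(\xi)\setminus\widetilde\Omega_{s^l}(\xi,f)$.*

*Proof:* By Lemma 1, more than $n$ inequalities bind at the optimum for such a load, so (R2) fails for some $I$. For each $I$, the loads with $r(\xi,s^l)_I\in\operatorname{range}A_I$ form an affine set. This set misses a regular load, so it lies in a hyperplane. ∎

**Corollary 2.** *If $s^l\in\widetilde\Omega_{s^l}(\xi,f)$, then the equalities of (1) and the inequalities binding at the optimum are independent.*

*Proof:* The matrix $A_I$ of binding rows has $n$ rows, and has rank $n$ by Lemma 1. ∎

The simpler definition loses none of the limits covered by the original proof.

**Proposition 2.** *The set of limits constructed in [1, Appendix C] is contained in $\widetilde\Omega_\xi$.*

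*Proof:* The proof is in Appendix C.

## IV. On the OPF Derivative

### A. Existence

In [1], differentiability is deduced from a sensitivity theorem for nonlinear programs. In the coordinates (2), the usual stability argument for an optimal basis suffices.

**Theorem 2** ([1, Theorem 2]). *Let $f\in\Omega_f$, $\xi\in\Omega_\xi$ and $s^l\in\widetilde\Omega_{s^l}(\xi,f)$, and let $I$ be the binding set at the optimum. For every $z'$ near $z=(\xi,s^l)$, problem (2) has the unique optimum $A_I^{-1}r(z')_I$, with binding set $I$. In particular, $\mathcal{OPF}$ is affine, hence differentiable, near $s^l$.*

*Proof:* By Lemma 1, $A_I$ is invertible and (3) holds. The point $A_I^{-1}r(z')_I$ makes the inequalities in $I$ tight. It satisfies the others strictly when $z'=z$, hence also when $z'$ is near $z$. Condition (3) does not involve $z'$, so Lemma 1 shows that this point is the unique optimum. ∎

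### B. Jacobian Matrix

Restoring $s_1^g$, we find that the Jacobian $J(s^l;f,\xi)$ of $\mathcal{OPF}$ equals

$$
e_1\mathbf 1^{\mathsf T}+\begin{bmatrix}-\mathbf 1^{\mathsf T}\\ \mathrm{Id}\end{bmatrix}A_I^{-1}F_I. \tag{4}
$$

Exchanging an upper limit for the matching lower limit negates the same row of $A_I$ and $F_I$. So (4) depends only on the sets $S_G$ of generators and $S_B$ of branches occurring in $I$, and we denote it by $J(S_G,S_B)$. As in [1], it is the response of generation to load when those generations and flows are held fixed. We write $S_G\perp S_B$ when the corresponding rows of $A$, one for each generator or branch, are independent.

### C. Range of the OPF Derivative

**Theorem 3** ([1, Theorem 3]). *The following sets are equal:*

$$
\begin{gathered}
\{J(s^l;f,\xi): f\in\Omega_f,\ \xi\in\widetilde\Omega_\xi,\ s^l\in\widetilde\Omega_{s^l}(\xi,f)\},\\
\{J(S_G,S_B): S_G\perp S_B,\ |S_G|+|S_B|=N_G-1\}.
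\end{gathered}
$$

*This remains true if $\widetilde\Omega_\xi$ is replaced by any dense subset of $\Omega_\xi$, even one depending on $f$.*

*Proof:* The proof is in Appendix D.

## V. Illustrative Example

Join two generators to one load $d$, each by its own branch directed toward the load. Take $f=(2,1)$, generation ranges $[0,3]$ and $[0,2]$, and flow ranges $[-4,4]$ and $[-4,u]$ with $u\ge2$. Four inequalities bound $x=s_2^g$, and four bound $d-x$. The feasible loads form the interval $(0,5]$, and the optimum is $x=\min\{d,2\}$.

Let $u=3$ and $d=1/2$. The point $x=1/4$ is strictly feasible. The four bounds in each group are distinct integers, so no two inequalities can be tight together. This one load certifies that $\xi\in\widetilde\Omega_\xi$. Indeed, $\widetilde\Omega_{s^l}(\xi,f)=(0,2)\cup(2,5)$.

If instead $u=2$, the second generator and its branch both bind for all $d\in[2,5]$, and (b) fails. Some limits must therefore be excluded.

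## VI. Conclusion

For fixed limits, one regular load forces regular loads to be dense. For the same reason, one regular pair forces the limits that admit a regular load to be dense. This proves the main theorem of [1] from convexity and the fact that $n$ columns cannot span $\mathbb R^{n+1}$.

## Appendix A: Proof of Proposition 1

This is the dimension count of [1, Appendix A], written in the coordinates (2).

Call $f$ exceptional if $c$ lies in the span of fewer than $n$ rows of $A$. The map $f\mapsto c$ is linear and onto, so the exceptional costs lie in finitely many proper subspaces. It suffices to show that every other $f\ge0$ belongs to $\Omega_f$.

Fix an admissible pair. Problem (1) has an optimum, so its KKT system is solvable. Let $y$ be the vector of inequality multipliers in any solution, and let $I$ be its support. Stationarity along the directions that preserve the equalities gives $c=-A_I^{\mathsf T}y_I$. Since $f$ is not exceptional, $A_I$ has rank $n$, and so $|I|\ge n$. By complementary slackness, every optimum solves $A_Ix=r(z)_I$. The optimum is therefore unique. ∎

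## Appendix B: Proof of Theorem 1

Condition (R2) says that $z$ avoids the finitely many sets

$$
W_I=\{z: r(z)_I\in\operatorname{range}A_I\},\qquad |I|=n+1.
$$

Each $W_I$ is a proper linear subspace, because $r$ is linear and onto, while $A_I$ has $n+1$ rows and only $n$ columns.

**Step 1: A regular pair exists.** Take the balanced injection $s^g=N_L\mathbf 1$, $s^l=N_G\mathbf 1$. Choose limits with $\underline s^g>0$ that strictly enclose these generations and the resulting flows. With $x$ held fixed, the inequalities $Ax<r(z)$, $\underline s^g>0$ and $s^l>0$ persist on a ball of pairs $z$. Finitely many proper subspaces cannot cover a ball, so some pair in the ball is regular.

**Step 2: If $z_0$ is admissible and $z_1$ is regular, then $z_t=(1-t)z_0+tz_1$ is regular for all but finitely many $t\in(0,1]$.** Choose $x_0,x_1$ with $Ax_0\le r(z_0)$ and $Ax_1<r(z_1)$. For $t\in(0,1]$,

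$$
A\big((1-t)x_0+tx_1\big)<r(z_t).
$$

The conditions $\underline s^g\ge0$ and $s^l>0$ also pass to convex combinations. So $z_t$ is admissible and satisfies (R1). Each $W_I$ contains $z_t$ for at most one $t$, since otherwise it would contain $z_1$. This proves the claim.

**Step 3: The limits.** Given $\xi\in\Omega_\xi$, choose an admissible pair $z_0=(\xi,s^l)$, and let $z_1$ be the pair from Step 1. By Step 2 there are regular pairs arbitrarily close to $z_0$. Hence $\widetilde\Omega_\xi$ is dense in $\Omega_\xi$. It is relatively open because (R1) and (R2) are open conditions.

**Step 4: The loads.** Fix $\xi\in\widetilde\Omega_\xi$, and let $R$ be the nonempty set of loads that form a regular pair with $\xi$. If $z_0$ and $z_1$ both have limits $\xi$, so does every $z_t$. Step 2 therefore shows that $R$ is dense in $\Omega_{s^l}(\xi)$.

Let $s^l\in R$. The point $x$ in (R1) remains feasible for all nearby loads, so $s^l\in\operatorname{int}\Omega_{s^l}(\xi)$. This gives (a). At the optimum, at most $n$ inequalities bind by (R2), and at least $n$ bind by Lemma 1. So $s^l\in\widetilde\Omega_{s^l}(\xi,f)$, which gives (b). ∎

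## Appendix C: Proof of Proposition 2

The construction in [1] keeps $\xi\in\Omega_\xi$ when two conditions hold. First, no upper limit equals its lower limit. Second, no linearly dependent family of generations and flows, viewed as functions of $\theta$, can be at their limits simultaneously.

These functions are unchanged by adding a constant to $\theta$, and $(x,s^l)$ are linear coordinates on $\{\theta:\theta_1=0\}$. So for such $\xi$, the system

$$
A_Ix-F_Is^l=(\Sigma\xi)_I \tag{5}
$$

in the unknowns $(x,s^l)$ has independent rows whenever it is solvable.

Take a feasible $(x,s^l)$ with $s^l>0$, and let $I$ be its binding set. By independence there is $(v,w)$ with $A_Iv-F_Iw=-\mathbf 1$. A small step along $(v,w)$ makes every inequality strict. Thus (R1) holds on a ball of positive loads.

For each $I$ of size $n+1$, the solution set of (5) is empty or has dimension $(n+N_L)-(n+1)=N_L-1$. The projections of these finitely many affine sets to the load space cannot cover the ball. Some load in the ball therefore satisfies (R2) as well. ∎

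## Appendix D: Proof of Theorem 3

The first set lies in the second by Theorem 2 and (4). For the converse we follow the plan of [1], which is to build an instance and then perturb it.

Given $(S_G,S_B)$, let $I$ index the corresponding upper limits, so that $A_I$ is invertible. The costs $f>0$ for which $y:=-(A_I^{\mathsf T})^{-1}c$ is positive form an open set. This set is nonempty, because every $c$ arises from a positive $f$ when $f_1$ is large. By Proposition 1 it contains some $f\in\Omega_f$. If $v\ne0$ and $A_Iv\le0$, then $A_Iv\neq0$ and $c^{\mathsf T}v=-y^{\mathsf T}A_Iv>0$. Thus (3) holds.

Take $s^g=N_L\mathbf 1$ and $s^l=N_G\mathbf 1$. Choose $\xi$ with $\underline s^g>0$ so that the limits in $I$ are tight at this point and all others are slack. By Lemma 1 this point is the unique optimum, so $s^l\in\widetilde\Omega_{s^l}(\xi,f)$.

By Theorem 2, the binding set at the optimum is still $I$ for $(\xi',s^l)$ whenever $\xi'$ is near $\xi$. Choose such a $\xi'$ in the given dense set. Then $s^l\in\widetilde\Omega_{s^l}(\xi',f)$ and $J(s^l;f,\xi')=J(S_G,S_B)$. ∎
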